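# Sparse Bayesian Learning by EM as Gradient Descent at Infinity: Convergence and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that the EM algorithm for Gaussian variance components, which includes the standard iteration of sparse Bayesian learning, converges to a Karush–Kuhn–Tucker (KKT) point whenever the likelihood is bounded. The design is arbitrary, variances may vanish, and stationary points need not be isolated. We also determine the form of the rate: every variance is asymptotic to a constant times a product of rational powers of $t,\ln t,\ln\ln t,\dots$. These results follow from a general theorem on gradient descent for nonconvex analytic functions of exponentials, whose trajectories can have infinite length. The same theorem shows that softmax policy gradient converges in policy for every analytic objective.

## 1. Introduction

Learning prior variances from data is a basic way to make a linear model adaptive. It underlies random effects models (Laird and Ware, 1982) and sparse Bayesian learning, or SBL (Tipping, 2001; Wipf and Rao, 2004), where each feature has its own variance. A standard method for this task is the EM algorithm (Dempster et al., 1977). In SBL, it selects features by driving most variances to zero.

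However, it has not been known whether this iteration converges. Classical EM theory describes limit points in the interior of the parameter space. Convergence of the whole sequence needs further conditions, such as isolated stationary points (Wu, 1983; Vaida, 2005). The limits of interest in SBL lie on the boundary, where a fixed point of EM need not even be a KKT point. Yee and Atchadé (2015) proved convergence for orthogonal designs and left general designs open. The lack of a guarantee is also noted by Ament and Gomes (2021), and Lin et al. (2022) take a convergence property as a hypothesis.

The usual tool for proving convergence of a nonconvex method is the Łojasiewicz inequality (Absil et al., 2005; Attouch et al., 2013), which shows that the trajectory has finite length. EM behaves as gradient descent on the *logarithms* of the variances. In these coordinates, its trajectory has infinite length as soon as one feature is pruned.

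In this paper, we analyze such trajectories directly. We show that they escape along finitely many orthogonal directions, each on a slower time scale than the previous one, and that the remaining motion converges. This settles the convergence question for EM.

### 1.1 Our Contributions

*Convergence of EM.* We obtain the following results for arbitrary designs.

- Theorem 1 shows that EM converges to a KKT point from every positive initialization. The noise variance may be fixed or learned.
- The same theorem gives the asymptotic form of each variance. If some variance vanishes, the likelihood gap is asymptotic to a positive rational multiple of $1/t$.
- Proposition 2 shows that, with fixed positive noise and no parallel features, SBL retains linearly independent features from almost every initialization.

*Gradient descent at infinity.* Theorem 3 gives an expansion in iterated logarithms, with a convergent remainder, for inexact gradient descent on functions that are analytic at infinity. It assumes no convexity, homogeneity or nondegeneracy. Corollary 4 applies it to softmax parameterizations.

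### 1.2 Related Works

*Sparse Bayesian learning.* Wipf and Rao (2004) showed that local minima of the SBL objective are attained at sparse points. Wipf and Nagarajan (2008) replaced EM by reweighted $\ell^1$ minimization to obtain stationarity guarantees. Joseph and Murthy (2020) studied limit points and stability for a dictionary learning extension. Yu et al. (2024) compared the rates of several updates in the denoising case, and Xiao and Slock (2026) analyzed stationary points for large Gaussian designs.

*The gradient conjecture.* Our proof is closest to the solution of Thom's gradient conjecture by Kurdyka et al. (2000), which concerns analytic gradient flows with one radial variable. We borrow their strategy: identify a characteristic exponent, divide the objective by the corresponding power, and add a small term to restore monotonicity. Here the exponent is a vector, time is discrete, and the construction has to be iterated.

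*Implicit bias.* Soudry et al. (2018) found an expansion in iterated logarithms, with a bounded remainder, for separable logistic regression. Lyu and Li (2020) and Ji and Telgarsky (2020) used Euler's identity and margin monotonicity for homogeneous networks. Our monotonicity formula adapts that idea, using an approximate Euler identity obtained from resolution of singularities.

*Softmax policy gradient.* Agarwal et al. (2021) proved convergence of the values in tabular Markov decision processes. Zhang et al. (2022) proved convergence of the policies in Markov potential games, assuming isolated stationary policies.

### 1.3 Notations

We write $|x|$ for the Euclidean norm and $x\odot x'$ for the entrywise product. Exponentials, logarithms and powers of vectors are entrywise. For a sequence, $\Delta x(t)=x(t+1)-x(t)$. We set $\ln_1t=\ln t$ and $\ln_{i+1}t=\ln(\ln_it)$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ eventually lies between two positive constants.

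## 2. Limitations of the Łojasiewicz Argument

Let us consider an observation $y\in\mathbb R^n$ and the model
$$
y=\sum_{j=1}^mX_j\beta_j+\xi,\qquad \beta_j\sim N(0,\gamma_jI_{n_j}),\qquad \xi\sim N(0,K_0).
$$
The terms are independent, the matrices $X_j\in\mathbb R^{n\times n_j}$ are nonzero, and $K_0\succeq0$ is fixed. We treat $y$ as deterministic, so the model may be misspecified. SBL is the case $n_j=1$ and $K_0=\sigma^2I$. An unknown noise variance is included by taking $K_0=0$ and $X_1=I$.

Put $K_j=X_jX_j^\top$. Up to a constant, twice the negative log-likelihood is
$$
\mathcal L(\gamma)=\ln\det\Sigma_\gamma+y^\top\Sigma_\gamma^{-1}y,\qquad \Sigma_\gamma=K_0+\sum_{j=1}^m\gamma_jK_j .
$$
By the Gaussian conditioning formulas, the EM update is
$$
\gamma_j(t+1)=\frac1{n_j}\mathbb E_{\gamma(t)}\big[|\beta_j|^2\,\big|\,y\big]
=\gamma_j(t)-\frac{\gamma_j(t)^2}{n_j}\,\partial_j\mathcal L(\gamma(t)). \tag{1}
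$$
The following examples explain the difficulty caused by the factor $\gamma_j^2$.

**Example 1 (Finite depth).** Write $\gamma=a^D$ for a positive integer $D$ and run gradient flow on $a$. Then $\dot\gamma_j=-D^2\gamma_j^{2-2/D}\partial_j\mathcal L$. If $K_0\succ0$, the objective is analytic in $a$ up to the boundary, so the Łojasiewicz inequality gives convergence of bounded trajectories. The exponent $2$ in (1) is the limit $D\to\infty$. It corresponds to $\gamma=e^u$, which places the boundary at infinity.

**Example 2 (A vanishing variance).** Take $n=m=1$, $K_0=X_1=1$ and $y=0$. Then $1/\gamma(t)=1/\gamma(0)+t$. The function $F(u)=\mathcal L(e^u)=\ln(1+e^u)$ satisfies $F'/F\to1$ along the iterates. Hence no inequality $|F'|\ge cF^\theta$ with $\theta<1$ holds.

**Example 3 (Slow drift).** Consider gradient flow on $F(u)=e^{u_1}\phi(u_2)$, where $\phi$ stays between two positive constants along the trajectory. Then $e^{u_1}\asymp1/t$, so $u_2$ descends $\phi$ with a learning rate that is not integrable. For $\phi(u_2)=1+e^{u_2}$, one finds $u_1\sim-\ln t$ and $u_2\sim-\ln\ln t$.

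Thus a vanishing coordinate can move the other coordinates by an unbounded amount. We must rule out that such motion continues forever along a set of stationary points.

## 3. Convergence of the EM Algorithm

We need only that the likelihood is defined and bounded.

**Assumption 1.** The matrix $\Sigma_\gamma$ is nonsingular for $\gamma\in(0,\infty)^m$, and $\mathcal L$ is bounded below on $(0,\infty)^m$.

This holds for every design and every $y$ when $K_0\succ0$. By Lemma 5 below, it holds for almost every $y$ whenever $K_0+\sum_jK_j\succ0$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\gamma(0)\in(0,\infty)^m$. Then the iteration (1) has the following properties.*

*(i) It converges to a point $\gamma^*$ with $\Sigma_{\gamma^*}\succ0$, and*
$$
\gamma^*\ge0,\qquad\nabla\mathcal L(\gamma^*)\ge0,\qquad\gamma^*\odot\nabla\mathcal L(\gamma^*)=0 .
$$

*(ii) There are an integer $0\le L\le m$, rational numbers $\rho_{ij}$ and constants $c_j>0$ such that*
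$$
\gamma_j(t)\sim c_j\exp\Big(-\sum_{i=1}^L\rho_{ij}\ln_it\Big)=c_j\,t^{-\rho_{1j}}(\ln t)^{-\rho_{2j}}\cdots .
$$
*If $\partial_j\mathcal L(\gamma^*)>0$, then $t\gamma_j(t)\to n_j/\partial_j\mathcal L(\gamma^*)$.*

*(iii) With $\rho_{1j}=0$ when $L=0$,*
$$
t\big[\mathcal L(\gamma(t))-\mathcal L(\gamma^*)\big]\to\sum_{j=1}^mn_j\rho_{1j}^2 .
$$
*This limit is positive if and only if $\gamma^*$ has a zero entry.*

In particular, the posterior mean and covariance converge. For typical initializations we can say more about the limit.

**Proposition 2.** *Suppose that $K_0\succ0$, and let $S=\{j:\gamma_j^*>0\}$. For almost every $\gamma(0)$, the submatrix $[\nabla^2\mathcal L(\gamma^*)]_{SS}$ is positive semidefinite. If, in addition, all $n_j=1$ and no two columns $X_j$ are parallel, then the columns $(X_j)_{j\in S}$ are linearly independent. In particular, $|S|\le n$.*

### 3.1 Gradient Descent at Infinity

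Theorem 1 is a consequence of a result that does not involve the Gaussian model.

A *chart* is a pair $(A,\mathcal K)$, where $A\in\mathbb Q^{d\times d}$ is invertible and $\mathcal K\subset[0,\infty)^d$ is compact. Its *domain* is $\{u\in\mathbb R^d:e^{Au}\in\mathcal K\}$, which may be unbounded.

We call a smooth function $F:\mathbb R^d\to\mathbb R$ *admissible* on a set $\Omega$ if $\Omega$ is covered by the domains of finitely many charts, each with the following property. There are a vector $b\in\mathbb Q^d$ and a real analytic function $f$ on an open neighborhood $U\subset\mathbb R^d$ of $\mathcal K$ such that
$$
F(u)=e^{b\cdot u}f(e^{Au})\qquad\text{whenever }e^{Au}\in U. \tag{2}
$$
If $b=0$ in every chart, we call $F$ *analytic at infinity* on $\Omega$.

**Assumption 2.** The function $F$ is analytic at infinity on the sequence $\{u_t\}_{t\ge0}$. With $g_t=\nabla F(u_t)$ and $H_t=\nabla^2F(u_t)$, we have
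$$
g_t\to0,\qquad u_{t+1}=u_t-g_t+O(|g_t|^2),\qquad\limsup_{t\to\infty}\lambda_{\max}(H_t)<2 .
$$

The step size has been absorbed into $F$, so the last condition is the usual stability bound for gradient descent.

**Theorem 3.** *Under Assumption 2, there are $0\le L\le d$, nonzero pairwise orthogonal vectors $\rho_1,\dots,\rho_L\in\mathbb Q^d$, and $u_\infty\in\mathbb R^d$ such that*
$$
u_t=u_\infty-\sum_{i=1}^L\rho_i\ln_it+o(1). \tag{3}
$$
*Moreover, $F(u_t)$ has a limit $F_\infty$, and $t[F(u_t)-F_\infty]\to|\rho_1|^2$, where $\rho_1=0$ if $L=0$.*

**Corollary 4.** *Partition the coordinates of $u$ into blocks, and let $\pi(u)$ apply the softmax map to each block. Let $J$ be real analytic near the product of the closed simplices, and put $F=J\circ\pi$. If $\nabla^2F\preceq\Lambda I$ and $0<\eta<2/\Lambda$, then the iteration $u_{t+1}=u_t-\eta\nabla F(u_t)$ satisfies (3), and $\pi(u_t)$ converges.*

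### 3.2 Discussions

#### 3.2.1 The Cost of Pruning

Theorem 1 quantifies the familiar slowness of EM. Suppose that $\partial_j\mathcal L(\gamma^*)>0$ for every vanishing variance. Then the limit in (iii) equals the number of pruned coefficients, whatever the design and the signal strength.

#### 3.2.2 Comparison with Previous Works

- **Design.** Yee and Atchadé (2015, Proposition 6) assume orthogonal columns and a fixed noise variance, so that (1) splits into scalar recursions. Theorem 1 removes both conditions.
- **Degeneracy.** Unlike the classical EM theorems, ours allows boundary limits and continua of stationary points. It does not require strict complementarity.
- **Convexity.** The expansion of Soudry et al. (2018) is derived from the max-margin problem of a convex loss. Theorem 3 covers nonconvex objectives and has a convergent remainder. It does require rational charts.
- **Policies.** The discounted return of a finite decision process is a rational function of a memoryless policy, with no poles on the simplices. This remains true with partial observations or several agents sharing a reward. Corollary 4 therefore gives convergence of the policy in these settings without isolated stationary policies.

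#### 3.2.3 Scope

Our results are asymptotic and give no bound on the time at which the rates become accurate. We do not claim that the limits are global optima. We also do not treat unbounded likelihoods, which arise in the noiseless model when $y$ has an exact sparse representation.

## 4. Proofs

The idea is to remove one direction of escape at a time. Either the trajectory converges, or it escapes in a rational direction $-w$ and $F-F_\infty$ is asymptotic to a multiple of $e^{w\cdot u}$. In the second case, the relative error of this approximation serves as a new objective for the remaining motion. Successive directions are orthogonal, so the process stops.

Section 4.1 derives Theorem 1 from Theorem 3. Section 4.2 establishes the geometric estimates. Section 4.3 proves Theorem 3 by induction, and Section 4.4 supplies the inductive step. Proposition 2 and Corollary 4 are proved in Appendix A.

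Throughout, $C$ and $c$ denote positive constants that may depend on the whole trajectory and may change between occurrences. Inequalities along the trajectory are asserted for all sufficiently large $t$.

### 4.1 Explicit Form of the EM Iteration

For $I\subset\{1,\dots,m\}$, possibly empty, let $M_I=K_0+\sum_{j\in I}K_j$.

**Lemma 5.** *Suppose that $K_0+\sum_jK_j\succ0$. Then $\mathcal L$ is bounded below if and only if $y\notin\operatorname{range}(M_I)$ for every singular $M_I$. In this case, each sublevel set of $\mathcal L$ in $(0,\infty)^m$ has compact closure, and $\Sigma_\gamma\succ0$ on this closure.*

*Proof.* Suppose that $y\in\operatorname{range}(M_I)$ for a singular $M_I$. Set $\gamma_j=1$ on $I$ and let the other variances tend to zero. The quadratic term of $\mathcal L$ stays bounded and $\ln\det\Sigma_\gamma\to-\infty$.

Conversely, assume the range condition. Given $\gamma$, let $\theta\in(0,1]$ be the largest number for which $M_{\{j:\gamma_j\ge\theta\}}$ is nonsingular. Then $\Sigma_\gamma\succeq c\theta I$.

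If $\theta<1$, the matrix $M_{\{j:\gamma_j>\theta\}}$ is singular. Its kernel contains a unit vector $z$ with $z\cdot y\ne0$, which we choose from a fixed finite list. Since $z^\top\Sigma_\gamma z\le C\theta$, the Cauchy–Schwarz inequality gives $y^\top\Sigma_\gamma^{-1}y\ge c/\theta$. Hence
$$
\mathcal L(\gamma)\ge n\ln(c\theta)+\frac c\theta\mathbf 1\{\theta<1\}.
$$
So $\mathcal L$ is bounded below, and $\lambda_{\min}(\Sigma_\gamma)$ is bounded away from zero on each sublevel set. The inequality $\ln\det\Sigma_\gamma\le\mathcal L(\gamma)$ then bounds $\Sigma_\gamma$, and therefore $\gamma$. ∎

*Proof of Theorem 1.* We first check that the iterates stay positive. If the posterior mean $\gamma_jX_j^\top\Sigma_\gamma^{-1}y$ is zero, then $y\in\operatorname{range}(\Sigma_\gamma-\gamma_jK_j)$. By Lemma 5 this matrix is nonsingular, so the posterior covariance of $\beta_j$ is positive definite. In either case the update (1) is positive.

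Let $R_j=\gamma_j(t+1)/\gamma_j(t)$. The EM inequality (Dempster et al., 1977) states that, for every $s\in\mathbb R^m$,
$$
\mathcal L(\gamma(t)\odot e^s)\le\mathcal L(\gamma(t))+\sum_jn_j\big[s_j+R_j(e^{-s_j}-1)\big]. \tag{4}
$$
This is Jensen's inequality for the posterior when $K_0\succ0$, and it extends to singular $K_0$ by continuity. Taking $s_j=\ln R_j$ gives
$$
\Delta\mathcal L\le-\sum_jn_j(R_j-1-\ln R_j).
$$
Thus $R_j\to1$, and the iterates lie in a compact set $\mathcal K_0$ on which $\Sigma_\gamma\succ0$. Equality holds in (4) at $s=0$. Therefore the Hessian in $s$ of its left side at $s=0$ is at most $\operatorname{diag}(n_jR_j)$.

Let $d=\sum_jn_j$, and split $u\in\mathbb R^d$ into blocks of sizes $n_j$. Let $\bar u\in\mathbb R^m$ be the vector of block means. Define $F(u)=\mathcal L(e^{\bar u})$, and let every entry in block $j$ of $u_t$ equal $\ln\gamma_j(t)$. We verify Assumption 2.

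- Take the chart whose rows are the block means and the differences from the first entry within each block, with $\mathcal K=\mathcal K_0\times\{1\}^{d-m}$. It shows that $F$ is analytic at infinity on $\{u_t\}$.
- The entries of $g_t$ in block $j$ equal $\gamma_j\partial_j\mathcal L/n_j=1-R_j$, and those of $\Delta u_t$ equal $\ln R_j$. Hence $g_t\to0$ and $\Delta u_t=-g_t+O(|g_t|^2)$.
- For every $x$, we have $x^\top H_tx\le\sum_jn_jR_j\bar x_j^2\le(\max_jR_j)|x|^2$. So $\limsup\lambda_{\max}(H_t)\le1$.

Theorem 3 now applies. The vectors $\rho_i$ are constant on blocks because $u_t$ is, so $L\le m$. This gives the expansion in (ii) and the limit in (iii).

By this expansion, each $\gamma_j(t)$ has a limit in $[0,\infty]$. The limit is finite since $\gamma(t)\in\mathcal K_0$. Boundedness also forces $\rho_1\ge0$, so $\gamma^*$ has a zero entry exactly when $L\ge1$.

Finally, (1) gives $\Delta(1/\gamma_j)=\partial_j\mathcal L(\gamma(t))/(n_jR_j)$. Averaging over time yields
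$$
\frac{n_j}{t\gamma_j(t)}\to\partial_j\mathcal L(\gamma^*).
$$
This limit is nonnegative, and it is zero if $\gamma_j^*>0$. This proves (i) and the last claim of (ii). ∎

### 4.2 Geometry of the Logarithmic Gradient

We first note a closure property. If $G$ is admissible, $w\in\mathbb Q^d$ and $\lambda>0$, then $Ge^{-w\cdot u}$ and $\lambda^{-1}Ge^{-w\cdot u}-1$ are admissible. The first is immediate from (2).

For the second, write $b-w=A^\top(\alpha-\alpha')/k$ in a chart, with $k$ a positive integer and $\alpha,\alpha'$ nonnegative integer vectors. In the variable $z=e^{Au/k}$, the function equals
$$
\prod_jz_j^{-\alpha_j'}\Big[\lambda^{-1}f(z^k)\prod_jz_j^{\alpha_j}-\prod_jz_j^{\alpha_j'}\Big].
$$
This has the form (2) in the chart $(A/k,\mathcal K^{1/k})$.

For the rest of this subsection, let $G$ be admissible on $\Omega$. At points where $G>0$, define
$$
p(u)=\nabla\ln G(u),\qquad Z(u)=(u,\ln G(u)),\qquad P(u)=(p(u),-1).
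$$
Thus $P(u)$ is normal to the graph of $\ln G$ at $Z(u)$.

**Lemma 6 (Monomial structure).** *There are $\nu_1,\dots,\nu_M\in\mathbb Q^{d+1}$ and $C>0$ with the following property. For every $u\in\Omega$ with $G(u)>0$, there are $\eta_1,\dots,\eta_M\ge0$ such that*
$$
\Big|Z(u)+\sum_k\eta_k\nu_k\Big|\le C,\qquad|P(u)\cdot\nu_k|\le Ce^{-\eta_k}|P(u)|\quad\text{for all }k. \tag{5}
$$

*Proof.* The second inequality is automatic when $\eta_k=0$, so we may merge finitely many families of vectors. By compactness, it suffices to treat one chart and points $z=e^{Au}$ near a fixed $z_0\in\mathcal K$. We may assume that the function $f$ in (2) is not identically zero near $z_0$.

Apply resolution of singularities (Theorem 14) to $f(z)z_1\cdots z_d$, and let $\varpi$ be the resulting map. The preimage of a compact neighborhood of $z_0$ is compact. We cover it by finitely many coordinate boxes, rescaled to $[-1,1]^d$, on which this product is a monomial times a nonvanishing analytic function. By unique factorization of analytic germs, the boxes can be chosen so that each factor $f\circ\varpi$ and $z_j\circ\varpi$ has the same form.

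Let $G(u)>0$. Then $e^{Au}=\varpi(x)$ for some $x$ in one of the boxes. Let $I$ index the variables that occur in the monomials of this box, so that $x_k\ne0$ for $k\in I$. Since $u=A^{-1}\ln z$ and $\ln G=b\cdot u+\ln f$, near $x$ we have
$$
Z=\sum_{k\in I}\nu_k\ln|x_k|+B(x).
$$
Here the vectors $\nu_k$ are rational, $B$ is continuously differentiable on the closed box, and both depend only on the box. Taking $\eta_k=-\ln|x_k|$ gives the first inequality.

As $x$ varies locally, $Z$ stays on the graph of $\ln G$. Hence the vector $x_k\partial_kZ=\nu_k+x_k\partial_kB$ is orthogonal to $P(u)$. This gives the second inequality. ∎

**Corollary 7.** *There are $C,c>0$ such that, on $\Omega\cap\{G>0\}$,*
$$
|p(u)\cdot u-\ln G(u)|\le C(1+|p(u)|), \tag{6}
$$
$$
G(u)\le c\quad\Longrightarrow\quad|p(u)|\ge c. \tag{7}
$$

*Proof.* By (5), $|P\cdot Z|\le C|P|(1+\sum_k\eta_ke^{-\eta_k})$, which gives (6).

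If (7) fails, there is a sequence along which $G\to0$ and $p\to0$. By the first inequality in (5), along a subsequence $\eta_k\to\infty$ for some $\nu_k$ with nonzero last entry. Then $P\cdot\nu_k\to0$, which contradicts $P\to(0,-1)$. ∎

The next lemma shows that $P$ is almost orthogonal to every direction in which $Z$ escapes, including the slow ones.

**Lemma 8 (Separated scales).** *Consider a sequence in $\Omega\cap\{G>0\}$ along which*
$$
Z=-\sum_{i=1}^\ell T_i\zeta_i+o(T_\ell),\qquad T_\ell\to\infty,\qquad T_{i+1}=o(T_i),
$$
*where the $T_i$ are positive and the vectors $\zeta_i\in\mathbb R^{d+1}$ are fixed. Then the following hold.*

*(i) There is $c>0$ such that eventually $|P\cdot\zeta_i|\le e^{-cT_i}|P|$ for every $i$.*

*(ii) If $P$ converges, its limit is orthogonal to a subspace that contains $\zeta_1,\dots,\zeta_\ell$ and is spanned by some of the vectors $\nu_k$.*

*Proof.* Pass to a subsequence along which every ratio $\eta_k/T_i$ converges in $[0,\infty]$. Let $V_i$ be the span of those $\nu_k$ for which this limit is nonzero. Then $V_1\subset\dots\subset V_\ell$, and (5) gives
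$$
\operatorname{dist}(Z,V_i)=o(T_i),\qquad|\operatorname{proj}_{V_i}P|\le Ce^{-cT_i}|P|.
$$
If $\zeta_1,\dots,\zeta_{i-1}\in V_i$, the first relation implies $\operatorname{dist}(T_i\zeta_i,V_i)=o(T_i)$. By induction, $\zeta_i\in V_i$ for every $i$. This proves (ii), with the subspace $V_\ell$, and it proves (i) along the subsequence.

If (i) failed for the whole sequence, we would have $|P\cdot\zeta_i|\ge e^{-o(T_i)}|P|$ along some subsequence, for some $i$. Applying the preceding argument to that subsequence gives a contradiction. ∎

### 4.3 Proof of Theorem 3

From now on, functions are evaluated at $u_t$ and we usually omit $t$. Define
$$
Q(x)=|x|^2-\tfrac12x^\top H_tx,\qquad\mathbf e_t=\Delta u_t+g_t .
$$
In a chart, with $z=e^{Au}$,
$$
\nabla^2F(u)x=A^\top\big[\operatorname{diag}(z)\nabla^2f(z)+\operatorname{diag}(\nabla f(z))\big](z\odot Ax).
$$
Let $\mathcal A$ be the finite set of all rows of the charts of $F$. Since $z$ is bounded on each chart, we obtain
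$$
|H_tx|\le C\sum_{a\in\mathcal A}e^{-|a\cdot u_t|}\,|a\cdot x|. \tag{8}
$$
Together with Assumption 2, this gives $c|x|^2\le Q(x)\le C|x|^2$.

The function $F$ and its first three derivatives are bounded on a neighborhood of fixed radius around the iterates. Taylor's formula therefore yields
$$
\Delta F=-Q(g)+O(|g|^3)\le-c|g|^2 .
$$
Consequently, $F(u_t)$ eventually decreases to a limit $F_\infty$. With $F_1=F-F_\infty$, we have
$$
|g|^2\le CF_1,\qquad\sum_t|\mathbf e_t|<\infty. \tag{9}
$$

*The levels.* We will construct admissible functions $F_1,\dots,F_\ell$, constants $\lambda_i>0$, and nonzero pairwise orthogonal vectors $w_1,\dots,w_{\ell-1}\in\mathbb Q^d$ such that
$$
F_i(u)=\lambda_ie^{w_i\cdot u}\big(1+F_{i+1}(u)\big),\qquad i<\ell. \tag{10}
$$
Along the trajectory, we set $\kappa_1=1$ and
$$
h_i=\kappa_iF_i,\qquad\kappa_{i+1}=\frac{h_i}{1+F_{i+1}},\qquad T_i(t)=1+\sum_{t_i\le s<t}h_i(s),\qquad v_\ell=u+\sum_{i<\ell}T_iw_i,
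$$
where the starting times $t_i$ are sufficiently large. We say that *level $\ell$ is reached* if these objects exist and satisfy the following conditions.

- **(L1)** $F_i\to0$ for $i\le\ell$. For $i<\ell$, we have $F_i>0$ and $-\ln F_i\asymp T_i$. In particular, $T_i\to\infty$.
- **(L2)** $T_{i+1}=o(T_i)$ for $i\le\ell-2$. If $\ell\ge2$, then $v_\ell=o(T_{\ell-1})$.
- **(L3)** With $\varepsilon_1=0$, and $\varepsilon_\ell=e^{-c_\ell T_{\ell-1}}$ for some $c_\ell>0$ when $\ell\ge2$,
$$
\Delta F_\ell\le-\kappa_\ell Q(\nabla F_\ell)+C\kappa_\ell\Big[\big(|F_\ell|^{1/2}+\varepsilon_\ell\big)|\nabla F_\ell|^2+\varepsilon_\ell\Big].
$$

Differentiating (10) gives $\kappa_i\nabla F_i=h_iw_i+\kappa_{i+1}\nabla F_{i+1}$. Therefore,
$$
g=\sum_{i<\ell}h_iw_i+\kappa_\ell\nabla F_\ell,\qquad\Delta v_\ell=-\kappa_\ell\nabla F_\ell+\mathbf e. \tag{11}
$$
By (L1), we also have $h_i\to0$ for $i\le\ell$ and $\kappa_{i+1}\sim h_i$ for $i<\ell$.

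**Proposition 9 (Inductive step).** *If level $\ell$ is reached, then either $v_\ell$ converges or level $\ell+1$ is reached.*

We prove this proposition in Section 4.4 and now finish the proof of the theorem.

Level $1$ is reached by Taylor's formula and (9). There are at most $d$ nonzero orthogonal vectors, so for some $L\le d$, level $L+1$ is reached and $v_{L+1}$ converges. It remains to identify $T_1,\dots,T_L$.

Put $\tau_i=\exp(|w_i|^2T_i)$. Orthogonality gives $w_i\cdot u=-|w_i|^2T_i+w_i\cdot v_{L+1}$. So (10) yields $F_i\sim C_i/\tau_i$ for some $C_i>0$. With the convention $T_0(t)=t$, it follows that
$$
\Delta\tau_i\sim|w_i|^2h_i\tau_i\sim|w_i|^2C_i\kappa_i\sim|w_i|^2C_i\,\Delta T_{i-1}.
$$
Summation gives $\tau_i\sim|w_i|^2C_iT_{i-1}$. By induction on $i$, the sequence $|w_i|^2T_i-\ln_it$ converges. This proves (3) with $\rho_i=w_i/|w_i|^2$. If $L\ge1$, we also get $tF_1\to|w_1|^{-2}=|\rho_1|^2$.

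If $L=0$, then $u_t$ converges. Unless $F_1$ is eventually zero, inequality (12) below gives $|g|\ge F_1^{1-1/N}$. Then
$$
\Delta(1/F_1)\ge c|g|^2/F_1^2\to\infty,
$$
and so $tF_1\to0$. ∎

### 4.4 Dynamics at One Level

In this subsection we assume that level $\ell$ is reached, and we write $v=v_\ell$ and $\kappa=\kappa_\ell$. The next four lemmas prove Proposition 9.

**Lemma 10 (Convergence or escape).** *Either $v$ converges, or eventually $F_\ell>0$ and $-\ln F_\ell\le C(1+|v|)$.*

*Proof.* We claim that there is an integer $N\ge2$ such that, for $t\ge N$ with $F_\ell>0$,
$$
N(|v|+1)\le-\ln F_\ell\le T_{\ell-1}/N\quad\Longrightarrow\quad|\nabla F_\ell|\ge F_\ell^{1-1/N}. \tag{12}
$$
The upper bound on $-\ln F_\ell$ is omitted when $\ell=1$.

Suppose not, and choose a violating time for each $N$. Along these times, $\Phi=-\ln F_\ell\to\infty$, $v=o(\Phi)$ and $|\nabla\ln F_\ell|\le e^{o(\Phi)}$. Moreover, $\Phi=o(T_{\ell-1})$ if $\ell\ge2$. For $G=F_\ell$, we then have
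$$
Z=-\sum_{i<\ell}T_i(w_i,0)-\Phi\,(0,1)+o(\Phi).
$$
Lemma 8(i) gives $1=|P\cdot(0,1)|\le e^{-c\Phi}|P|$, a contradiction. This proves the claim.

Put $\chi=0$ if $\ell=1$. Otherwise, put $\chi=e^{-\delta T_{\ell-1}}$ with $\delta=\min(c_\ell/2,1/N)$. In the latter case, $\Delta\chi\le-c\kappa\chi$ and $\varepsilon_\ell=o(\chi)$. By (L3), the sequence $E=F_\ell+\chi$ satisfies
$$
\Delta E\le-c\kappa\big(|\nabla F_\ell|^2+\chi\big). \tag{13}
$$
Thus $E$ decreases to zero. If it reaches zero, then $\ell=1$, the gradient vanishes, and $u_t$ is eventually constant. So we may assume $E>0$.

Consider a large time at which
$$
-\ln E\ge N(|v|+1). \tag{14}
$$
If $F_\ell\ge\chi$, then $E/2\le F_\ell\le E$ and (12) applies. Otherwise, $\chi\ge E/2$. Since $N\ge2$, both cases give
$$
(|\nabla F_\ell|^2+\chi)^{1/2}\ge(E/2)^{1-1/N}.
$$
Using (11), (13) and the concavity of $x\mapsto x^{1/N}$, we obtain
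$$
|\Delta v|\le CE^{1/N-1}(-\Delta E)+|\mathbf e|\le-C\Delta(E^{1/N})+|\mathbf e|. \tag{15}
$$

Suppose that $-\ln E\ge N(|v|+2)$ at arbitrarily large times. Choose such a time $t_0$ for which the right side of (15) sums to at most $1$ over $t\ge t_0$. By induction, $|v(t)-v(t_0)|\le1$ and (14) holds for all $t\ge t_0$. Hence $\sum_t|\Delta v|<\infty$, and $v$ converges.

In the remaining case, eventually $-\ln E<N(|v|+2)$. If $\ell\ge2$, this bound is $o(T_{\ell-1})$ by (L2), so $\chi=o(E)$. For every $\ell$ we therefore have $F_\ell\sim E$, which gives the second alternative. ∎

For the rest of the subsection, we assume the second alternative. We write
$$
\Phi=-\ln F_\ell,\qquad p=\nabla\ln F_\ell,\qquad h=h_\ell,\qquad T=T_\ell,
$$
and we use $Z$ and $P$ for $G=F_\ell$. By (7), $|p|\ge c$, so $|P|\le C|p|$. If $\ell\ge2$, then $\Phi=o(T_{\ell-1})$ by (L2). Equation (11) becomes $\Delta v=-hp+\mathbf e$.

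**Lemma 11 (The new time scale).** *We have $\Phi\asymp T\asymp|v|$ and $\sum_{t_\ell\le s<t}h|p|^2\le CT$. Moreover,*
$$
\Delta\Phi\ge hQ(p)-Ce^{-cT}h|p|^2,\qquad|\mathbf e|\le Ce^{-cT}h|p|^2. \tag{16}
$$

*Proof.* We have $\varepsilon_\ell/F_\ell^2\le F_\ell^{1/2}$, either because $\varepsilon_1=0$ or because $\Phi=o(T_{\ell-1})$. Dividing (L3) by $F_\ell$ and using $\ln(1+x)\le x$ gives
$$
\Delta\Phi\ge-\frac{\Delta F_\ell}{F_\ell}\ge hQ(p)-Ce^{-\Phi/2}h|p|^2\ge ch|p|^2 .
$$
Summation yields $\sum h|p|^2\le C\Phi$ and $T\le C\Phi$. By Lemma 10, (9) and the Cauchy–Schwarz inequality,
$$
\Phi\le C(1+|v|)\le C+C\sum h|p|\le C+C\sqrt{T\Phi}.
$$
Since $\Phi\to\infty$, we conclude that $\Phi\asymp T\asymp|v|$. The first inequality in (16) follows.

For the second, recall that $h_i=h_{i-1}F_i/(1+F_i)$. Hence $h_i\le h_1$ for $i\le\ell$, and (11) gives $|\mathbf e|\le C|g|^2\le Ch_1^2|p|^2$. For $2\le i\le\ell$, we have $-\ln F_i\asymp T_i=o(T_1)$, so $h=h_1e^{-o(T_1)}$. As $h_1=F_1\le e^{-cT_1}$, we get $h_1^2\le he^{-cT_1}\le he^{-cT}$. ∎

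**Lemma 12 (Direction of escape).** *There is a nonzero $w\in\mathbb Q^d$, orthogonal to $w_1,\dots,w_{\ell-1}$, such that $v/T\to-w$ and $\Phi/T\to|w|^2$.*

*Proof.* Define $\omega=T^{-1}\sum_{t_\ell\le s<t}h(s)p(s)$. Then $v=-T\omega+O(1)$, so $|\omega|\asymp1$.

*Stage 1: Two approximate identities.* If $\ell\ge2$, then $Z=-\sum_{i<\ell}T_i(w_i,0)+o(T_{\ell-1})$. Lemma 8(i) gives $T_i|p\cdot w_i|\le C|p|$ for $i<\ell$. So we can replace $u$ by $v$ in (6) and obtain
$$
\frac\Phi T=p\cdot\omega+O\Big(\frac{|p|}T\Big). \tag{17}
$$
Next, let $a\in\mathcal A$. If $a\cdot w_i\ne0$ for some $i<\ell$, the first such index gives $|a\cdot u|\ge cT_i\ge cT$. Otherwise $a\cdot u=a\cdot v$. In both cases $e^{-|a\cdot u|}|a\cdot v|\le C$. By (8), $|H_tv|\le C$, and hence
$$
|H_t\omega|\le C/T. \tag{18}
$$

*Stage 2: A monotonicity formula.* Let
$$
W=\frac\Phi T-\frac{|\omega|^2}2,\qquad\theta=\frac h{T+h},\qquad r=p-\omega .
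$$
Then $\Delta\omega=\theta r$ and $\Delta(\Phi/T)=\theta(\Delta\Phi/h-\Phi/T)$. Therefore,
$$
\frac{\Delta W}\theta=\frac{\Delta\Phi}h-\frac\Phi T-\omega\cdot r-\frac\theta2|r|^2 .
$$
We insert (16) and (17), and use the identities
$$
|p|^2-p\cdot\omega-\omega\cdot r=|r|^2,\qquad p^\top H_tp=r^\top H_tr+(2p-\omega)^\top H_t\omega .
$$
With (18), this gives
$$
\frac{\Delta W}\theta\ge Q(r)-\frac\theta2|r|^2-\frac{C|p|^2}T\ge c|r|^2-\frac CT ,
$$
where the last step uses $\theta\to0$ and $|p|^2\le C(1+|r|^2)$.

The sequence $W$ is bounded, and $\theta/T=-\Delta(1/T)$ is summable. Consequently, $W$ converges and
$$
\sum_t\theta|r|^2<\infty .
$$
In particular, $\Delta\omega\to0$. Also $\sum_t\theta=\infty$, since $h\to0$ and $T\to\infty$.

*Stage 3: Finitely many limit points.* Suppose that $\omega(s_k)\to w$ for some times $s_k\to\infty$. Choose $\delta_k>0$ with $\delta_k\to0$ and $\sum_{t\ge s_k}\theta|r|^2\le\delta_k^2$. Let $s_k'$ be the first time $t\ge s_k$ with $|r|\le\delta_k$. It exists because $\sum\theta=\infty$. Then
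$$
|\omega(s_k')-\omega(s_k)|\le\sum_{s_k\le t<s_k'}\theta|r|\le\delta_k^{-1}\sum_{t\ge s_k}\theta|r|^2\le\delta_k .
$$
Along the times $s_k'$, both $\omega$ and $p$ tend to $w$, and (17) gives $\Phi/T\to|w|^2$. Along these times, therefore,
$$
Z=-\sum_{i<\ell}T_i(w_i,0)-T\,(w,|w|^2)+o(T). \tag{19}
$$

By Lemma 8(ii), the vector $(w,-1)$ is orthogonal to a subspace $V$ that contains $(w,|w|^2)$ and every $(w_i,0)$. Hence $w\cdot w_i=0$. The subspace $V$ is spanned by some of the vectors $\nu_k=(\mu_k,\alpha_k)\in\mathbb Q^d\times\mathbb Q$, say those with $k\in I$. Thus
$$
w\in\operatorname{span}\{\mu_k:k\in I\},\qquad\mu_k\cdot w=\alpha_k\quad(k\in I).
$$
So $w$ is the minimum-norm solution of a rational linear system determined by $I$. It is rational, and there are only finitely many possibilities for it.

A bounded sequence with vanishing increments and finitely many limit points converges. Hence $\omega\to w$, and $w\ne0$. Since $W$ converges, so does $\Phi/T$, and its limit is $|w|^2$. ∎

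**Lemma 13 (The next objective).** *Level $\ell+1$ is reached with $w_\ell=w$.*

*Proof.* By Lemma 12, the expansion (19) holds along the whole sequence. We now put
$$
\psi(u)=\ln F_\ell(u)-w\cdot u,\qquad r=\nabla\psi=p-w .
$$
Since $w\cdot u=w\cdot v$, Lemma 12 gives $\psi=o(T)$. By Lemma 8(i),
$$
|w\cdot r|=|P\cdot(w,|w|^2)|\le Ce^{-cT}|p|.
$$
By (19), every $a\in\mathcal A$ with $a\cdot w\ne0$ satisfies $|a\cdot u|\ge cT$. So (8) gives $|H_tw|\le Ce^{-cT}$. It follows that
$$
Q(p)-w\cdot p=Q(r)+w\cdot r-\tfrac12(2p-w)^\top H_tw=Q(r)+O(e^{-cT}|p|).
$$

Orthogonality and (11) give $\Delta\psi=-\Delta\Phi+h\,w\cdot p-w\cdot\mathbf e$. Combining this with (16), we find $c_{\ell+1},C_0>0$ such that, with $\varepsilon=e^{-c_{\ell+1}T}$,
$$
\Delta\psi\le-x+C_0\varepsilon h,\qquad x:=hQ(r)-C_0\varepsilon h|r|^2\ge ch|r|^2. \tag{20}
$$
Since $h=\Delta T\to0$, comparison with an integral gives $\sum_{s\ge t}\varepsilon(s)h(s)\le C\varepsilon(t)$. Hence $\psi$ has a limit in $[-\infty,\infty)$.

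Suppose that this limit is $-\infty$. Applying (7) to the admissible function $F_\ell e^{-w\cdot u}$ gives $|r|\ge c$. Then (20) gives $\psi\le-cT$, which contradicts $\psi=o(T)$. So $\psi\to\ln\lambda_\ell$ for some $\lambda_\ell>0$.

Define
$$
F_{\ell+1}(u)=\lambda_\ell^{-1}F_\ell(u)e^{-w\cdot u}-1 .
$$
This function is admissible, satisfies (10), and tends to zero along the trajectory. Conditions (L1) and (L2) at level $\ell+1$ follow from Lemmas 11 and 12.

It remains to verify (L3). Summing (20) from $t$ to infinity gives
$$
0\le x\le\psi-\ln\lambda_\ell+C\varepsilon\le|F_{\ell+1}|+C\varepsilon .
$$
We also have $x\le Ch|r|^2$. Using (20) and $e^{-x}\le1-x+x^2$, we obtain
$$
\begin{aligned}
\Delta F_{\ell+1}&=(1+F_{\ell+1})(e^{\Delta\psi}-1)\le(1+F_{\ell+1})(-x+x^2+C\varepsilon h)\\
&\le-(1+F_{\ell+1})\,hQ(r)+Ch\big[(|F_{\ell+1}|+\varepsilon)|r|^2+\varepsilon\big].
\end{aligned}
$$
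Finally, $\nabla F_{\ell+1}=(1+F_{\ell+1})r$ and $\kappa_{\ell+1}=h/(1+F_{\ell+1})$. So the leading term equals $-\kappa_{\ell+1}Q(\nabla F_{\ell+1})$. As $|F_{\ell+1}|\le|F_{\ell+1}|^{1/2}$, this is (L3) at level $\ell+1$. ∎

## Appendix A. Other Proofs

### A.1 Proof of Proposition 2

We combine Theorem 1 with the stable manifold approach to saddle avoidance (Lee et al., 2019). Let $\Psi$ be the map in (1). Since $K_0\succ0$, it is analytic near $[0,\infty)^m$, and $D\Psi(0)=I$. Hence $\det D\Psi\ne0$ almost everywhere on the open orthant, and preimages of null sets under $\Psi$ are null.

Call a fixed point $\bar\gamma$ *unstable* if $\nabla^2\mathcal L(\bar\gamma)$, restricted to the support of $\bar\gamma$, has a negative eigenvalue. At such a point,
$$
D\Psi(\bar\gamma)=I-\operatorname{diag}(\bar\gamma_j^2/n_j)\,\nabla^2\mathcal L(\bar\gamma)
$$
has an eigenvalue larger than one. Split $\mathbb R^m=E_+\oplus E_-$ according to whether the eigenvalues have modulus larger than one or not. In suitable norms, $D\Psi(\bar\gamma)$ expands $E_+$ by at least $a$ and has norm at most $b$ on $E_-$, where $a>b\ge1$.

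On a small open ball around $\bar\gamma$, the map $\Psi-D\Psi(\bar\gamma)$ has a small Lipschitz constant. Consider two orbits that stay in this ball. If the $E_+$ component of their difference is larger than the $E_-$ component, it remains larger and grows geometrically, which is impossible. So the starting points of such orbits lie in a Lipschitz graph over $E_-$, a null set.

Countably many of these balls cover all unstable fixed points. An orbit converging to such a point eventually stays in one of the balls. Its starting point therefore lies in a countable union of null sets. This proves the first claim.

The second claim follows the idea of Wipf and Rao (2004). Let $n_j=1$, and write $\Sigma=\Sigma_{\gamma^*}$ and $q_j=X_j^\top\Sigma^{-1}y$. For $j\in S$, stationarity gives $q_j^2=X_j^\top\Sigma^{-1}X_j>0$.

Suppose that $I\subset S$ indexes a minimal dependent set of columns, so that $\sum_{j\in I}a_jX_j=0$ with all $a_j\ne0$. Then $|I|\ge3$. Put $\delta_j=a_j/q_j$ on $I$ and $\delta_j=0$ elsewhere, and let $M=\sum_j\delta_jX_jX_j^\top$.

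Any $|I|-1$ of these columns are independent, so $M$ has rank at least $|I|-2\ge1$. Also $M\Sigma^{-1}y=0$. Therefore,
$$
\delta^\top\nabla^2\mathcal L(\gamma^*)\delta=2\,|\Sigma^{-1/2}M\Sigma^{-1}y|^2-\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F^2<0,
$$
which contradicts the first claim. ∎

### A.2 Proof of Corollary 4

The function $F$ is invariant under adding a constant to a block, so the sum of each block of $u_t$ is conserved. Choose one reference index $k$ in each block. Take the chart whose rows are the block sums and the differences $u_i-u_k$, $i\ne k$, within blocks.

On the iterates for which every reference entry is the largest in its block, the variables $z_i=e^{u_i-u_k}$ lie in $[0,1]$. Moreover, $\pi_k=1/(1+\sum_iz_i)$ and $\pi_i=z_i\pi_k$ are analytic near this cube. These finitely many charts show that $F$ is analytic at infinity on $\{u_t\}$.

Since $F$ is bounded, the descent lemma gives $\nabla F(u_t)\to0$. So Theorem 3 applies to $\eta F$. By (3), every difference of two coordinates of $u_t$ converges in $[-\infty,\infty]$. Hence each $\pi_i=1/\sum_ke^{u_k-u_i}$ converges, where the sum runs over the block of $i$. ∎

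## Appendix B. Auxiliary Results

We use the resolution theorem of Hironaka (1964), in the form stated by Atiyah (1970).

**Theorem 14.** *Let $f$ be real analytic and not identically zero near $z_0\in\mathbb R^d$. There are an open neighborhood $U$ of $z_0$, a real analytic manifold $\widetilde U$, and a proper analytic map $\varpi:\widetilde U\to U$ with the following properties.*

*(i) The map $\varpi$ is an isomorphism from $\widetilde U\setminus(f\circ\varpi)^{-1}(0)$ onto $U\setminus f^{-1}(0)$.*

*(ii) Every point of $\widetilde U$ is the center of local analytic coordinates $x$ in which $f\circ\varpi=a(x)\prod_kx_k^{m_k}$. Here $a$ is analytic and nonvanishing, and the $m_k$ are nonnegative integers.*
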